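# A Short Stability Proof for Bearing-based Simultaneous Localization and Affine Formation Tracking under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the bearing-based simultaneous localization and affine formation tracking (SLAFT) scheme of Li, Sun, Chen, Wang and Shen for fixed-wing unmanned aerial vehicles (UAVs). Their main theorem concerns affinely localizable formations and collision-free motions along which the control law is defined. It describes the equilibria of the error system and gives exponential convergence when the bearing Laplacian is persistently exciting. We give a short, self-contained proof for all positive gains. When tracking is measured from the estimated positions, the observer disturbs the tracking loop only through the derivative of the localization error. A single time-independent quadratic form is then nonincreasing for the whole system, and an elementary identity shows that it contracts over every excitation window. No stability theorem for excited systems, spectral analysis or cascade estimate is needed.

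**Keywords:** Fixed-wing UAVs; affine formation; bearing-based localization; persistent excitation

## 1. Introduction

Teams of UAVs must often hold a formation when few of their members know their global positions. Cameras supply the directions, or bearings, of neighboring vehicles. Zhao and Zelazo (2016) characterized when bearings determine a static network, in terms of the bearing Laplacian. For moving formations, this instantaneous requirement can be relaxed to persistence of excitation (PE), a condition on time integrals (Tang et al., 2020; Tang and Loría, 2023; Bouazza et al., 2026).

Affine formation control (Zhao, 2018) lets a few leaders translate, rotate, scale and shear a formation. Li et al. (2023) combined it with a bearing-based observer for fixed-wing UAVs. Their Theorem 1 states that the localization and tracking errors vanish exponentially under PE. Its proof is a cascade argument. An imported stability lemma gives the decay of the localization error. The tracking matrix is Hurwitz, which yields a bound on its exponential. Variation of constants and a convolution estimate then join the two parts.

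The imported lemma carries the main difficulty. Proofs of it go back to adaptive identification (Anderson, 1977; Narendra and Annaswamy, 1989; Loría and Panteley, 2002), and two of them are reproduced by Jenkins et al. (2015). Another approach builds time-dependent strict Lyapunov functions from the excitation (Maghenem and Loría, 2017; Rueda-Escobedo and Moreno, 2021). With either tool, the tracking loop still has to be attached afterwards.

We show that the problem need not be split in this way. The paper makes two contributions.

- i) We prove Theorem 1 of Li et al. (2023) under its original hypotheses, with constants that are uniform over trajectories. The proof consists of one differentiation, one integral identity and one chain of inequalities. It invokes no stability theorem.
- ii) As a by-product, the PE condition may be placed on the target formation instead of the actual trajectory, provided the desired distances between neighbors are bounded away from zero. The rate obtained then depends on a bound for the initial error.

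Both results, like the original theorem, concern collision-free motions along which the control law is defined. Li et al. also state, without proof, a theorem about a different, discontinuous controller. That controller is not considered here.

Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. Appendix A proves the main theorem and Appendix B proves the by-product.

## 2. PROBLEM DESCRIPTION

### 2.1. Preliminaries

The $n$ UAVs are the vertices of a fixed connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with neighbor sets $\mathcal N_i$. They are divided into leaders $\mathcal V_l$ and followers $\mathcal V_f$. UAV $i$ has position $p_i\in\mathbb R^d$, where $d=3$. The subscripts $l$ and $f$ select the leader and follower blocks of stacked vectors and matrices. Vector norms are Euclidean and matrix norms are the induced ones.

Given edge weights $\varpi_{ij}=\varpi_{ji}$, the stress matrix $\Omega$ is defined by $(\Omega x)_i=\sum_{j\in\mathcal N_i}\varpi_{ij}(x_i-x_j)$. Put $\bar\Omega=\Omega\otimes I_d$. The weights are an equilibrium stress of a configuration $r$ if $\bar\Omega r=0$.

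### 2.2. Affine Formation Control

Fix a nominal configuration $r$ with an equilibrium stress. Let $\mathcal A(r)$ be the linear space of configurations $(Ar_i+b)_{i\in\mathcal V}$, where $A\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$. The target formation is $p_i^*(t)=A(t)r_i+b(t)$.

**Assumption 1.**

- (i) The points $r_i$ affinely span $\mathbb R^d$.
- (ii) $\Omega$ is positive semi-definite of rank $n-d-1$.
- (iii) Each element of $\mathcal A(r)$ is determined by its leader block (affine localizability).

We recall two standard consequences (Zhao, 2018):

$$\bar\Omega p^*(t)=0,\qquad S:=\bar\Omega_{ff}>0. \tag{1}$$

Indeed, $\mathcal A(r)\subseteq\ker\bar\Omega$, and both spaces have dimension $d(d+1)$ by (i) and (ii). If $z^TSz=0$, then $(0,z)\in\ker\bar\Omega=\mathcal A(r)$, so $z=0$ by (iii).

### 2.3. Problem Formulation

For neighbors $i,j$, write $p_{ij}=p_j-p_i$, $g_{ij}=p_{ij}/\|p_{ij}\|$ and $\pi_{g_{ij}}=I_d-g_{ij}g_{ij}^T$. A star denotes the same quantity in the target formation. The follower block $L(t)=L_{Bff}(t)$ of the bearing Laplacian is the symmetric matrix given by

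$$(Lz)_i=\sum_{j\in\mathcal N_i}\pi_{g_{ij}}(z_i-z_j),\qquad i\in\mathcal V_f,$$

where $z_j=0$ for leaders. It satisfies

$$z^TLz=\sum_{\{i,j\}\in\mathcal E}\|\pi_{g_{ij}}(z_i-z_j)\|^2\le\sum_{i<j}\|z_i-z_j\|^2\le n\|z\|^2. \tag{2}$$

Hence, in every configuration,

$$0\le L\le nI,\qquad \|Lz\|^2\le n\,z^TLz. \tag{3}$$

**Assumption 2.** The target $p^*$ is twice differentiable, $p^*$ and $\dot p^*$ are bounded, and $p_{ij}^*(t)\ne0$ on every edge.

Each follower keeps an estimate $\hat p_i$ of its position, while the leaders satisfy $\hat p_i=p_i=p_i^*$. The localization, position and velocity errors are

$$\delta=\hat p_f-p_f,\qquad \tilde p=p_f-p_f^*,\qquad e=\dot p_f-\dot p_f^*.$$

The SLAFT problem is to drive $\xi=(\delta,\tilde p,e)$ to zero.

## 3. Main Results

We first recall the model and the controller of Li et al. (2023) and derive their error system.

### 3.1. The Fixed-wing UAV Model

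The inputs of the point-mass fixed-wing model are thrust, lift and bank angle. After a change of inputs (Li et al., 2023, Eqs. (7)–(10)), the model reads

$$\dot p_i=v_ih_i,\qquad \dot h_i=\omega_i\times h_i,\qquad \dot v_i=\tau_i. \tag{4}$$

Here $v_i$ is the speed, $h_i$ is the unit heading vector, and $\tau_i,\omega_i$ are the new inputs.

### 3.2. The SLAFT control scheme

With gains $k_\delta,k_p,k_v>0$, follower $i$ applies

$$
\begin{aligned}
\dot{\hat p}_i&=\dot p_i-k_\delta\sum_{j\in\mathcal N_i}\pi_{g_{ij}}(\hat p_i-\hat p_j),\\
\tau_i&=-h_i^Tf_i,\qquad \omega_i=-\frac1{v_i}h_i\times f_i+\aleph_i,\\
f_i&=\sum_{j\in\mathcal N_i}\varpi_{ij}\big[k_p(\hat p_i-\hat p_j)+k_v(\dot p_i-\dot p_j)\big].
\end{aligned}\tag{5}
$$

The feedforward term supplies the target acceleration: $v_i\aleph_i\times h_i=\ddot p_i^*$. As in Li et al. (2023), the use of (5) presupposes that $v_i\neq0$ and that such an $\aleph_i$ exists along the motion.

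**Assumption 3.** Neighbors never collide: $p_{ij}(t)\ne0$ for all edges and all $t\ge0$.

Thus $L(t)$ is defined and continuous. Since $\pi_{g_{ij}}p_{ij}=0$, the observer gives $\dot\delta=-k_\delta L\delta$. Since $(h_i\times f_i)\times h_i=f_i-h_ih_i^Tf_i$, Eqs. (4) and (5) give $\ddot p_i=\ddot p_i^*-f_i$. Using (1), we obtain the error system

$$\dot\delta=-k_\delta L(t)\delta,\qquad \dot{\tilde p}=e,\qquad \dot e=-S\big[k_p(\tilde p+\delta)+k_ve\big]. \tag{6}$$

**Theorem 1** (Li et al., 2023). *Consider $n$ fixed-wing UAVs (4) under the scheme (5), defined for all $t\ge0$, and let Assumptions 1–3 hold.*

*(i) The equilibrium set of (6) is*

$$
\begin{aligned}
\Xi_{es}&=\{\xi: L(t)\delta=0,\ \tilde p+\delta=0,\ e=0\}\\
&=\{\xi: L(t)\delta=0,\ \hat p_f=p_f^*,\ e=0\}.
\end{aligned}
$$

*(ii) Suppose that, for some $T,\alpha>0$,*

$$\int_t^{t+T}L(\tau)\,d\tau\ge\alpha I\qquad\text{for all }t>0. \tag{7}$$

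*Then every solution of (6) is bounded and converges exponentially to the origin. More precisely,*

$$\|\xi(t)\|\le M\exp\big(-\gamma(t-t_0)\big)\|\xi(t_0)\|,\qquad t\ge t_0\ge0, \tag{8}$$

*where $M,\gamma>0$ depend only on $n$, $S$, the gains, $T$ and $\alpha$.*

*Proof.* See Appendix A. ∎

**Remark 1.** In the variables $(\tilde p,e)$, the tracking loop is forced by $\delta$. The observer dissipation $\delta^TL\delta$ does not control $\delta$ when $L$ is singular, which is why a cascade argument must first prove that $\delta$ decays. In the variables $(\hat p_f-p_f^*,e)$, the same loop is forced by $\dot\delta$. By (3), the dissipation controls $\dot\delta$ at every instant, with or without excitation. This change of variables is what removes the cascade.

**Remark 2.** The other ingredients have classical origins. Freezing the state over a window and bounding the resulting error by arc length appears in Narendra and Annaswamy (1989, Theorem 2.16). Lemma 1 in Appendix A is a matrix form of that step for arbitrary curves. It avoids the matrix square roots, free weight and double integral of the argument of Loría and Panteley (2002), as written out for bearings by Tang et al. (2020). Adding the energies of a damped oscillator and of its derivative is standard, as is deducing stability from decrease over windows (Aeyels and Peuteman, 1998). The last step of the proof follows the use of time-integrated Poincaré inequalities in hypocoercivity (Albritton et al., 2024).

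**Remark 3.** The proof uses only the continuity and symmetry of $L(t)$, together with (3) and (7), so the dependence of $L$ on the state causes no difficulty. The rate $\gamma$ is not optimized. For the observer alone, sharper rates are known (Chitour et al., 2020).

### 3.3. Excitation of the target formation

Condition (7) involves the actual trajectory. The same proof also handles a condition that can be checked before the flight. Let $L^*(t)$ be the matrix $L$ evaluated at $p^*(t)$.

**Proposition 1.** *In the setting of Theorem 1, suppose that (7) holds for $L^*$ in place of $L$, and that $\|p_{ij}^*(t)\|\ge\iota>0$ for all edges and all $t\ge0$. Then for every $R>0$ there are $M,\gamma>0$ such that (8) holds for every closed-loop motion with $\|\xi(0)\|\le R$.*

*Proof.* See Appendix B. ∎

## 4. CONCLUSIONS

The SLAFT error system has a quadratic Lyapunov function that depends neither on time nor on the bearings. Persistent excitation is needed only to bound the localization error by the distance it travels in one window. These two facts prove the main theorem of Li et al. (2023) without a separate convergence analysis of the observer or of the tracking loop. Collision avoidance and the feasibility of the control law remain hypotheses, and guaranteeing them by design is a separate problem.

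## Appendix A. The proof of Theorem 1

The excitation enters only through the following inequality.

**Lemma 1.** *Let $J=[t,t+T]$, and let $Q$ be a continuous symmetric matrix function with $\|Q\|\le n$ and $\int_JQ\ge\alpha I$. Then every $C^1$ curve $z$ satisfies*

$$\alpha\|z(s)\|\le\int_J\big(\|Qz\|+nT\|\dot z\|\big),\qquad s\in J.$$

*Proof.* Take norms in

$$\Big(\int_JQ\Big)z(s)=\int_JQ(\tau)z(\tau)\,d\tau+\int_JQ(\tau)\big(z(s)-z(\tau)\big)\,d\tau,$$

and use $\|z(s)-z(\tau)\|\le\int_J\|\dot z\|$. ∎

***Proof of Theorem 1.***

*(i)* Since $S$ is invertible, the right-hand side of (6) vanishes exactly when $L(t)\delta=0$, $e=0$ and $\tilde p+\delta=0$. Moreover, $\tilde p+\delta=\hat p_f-p_f^*$.

*(ii) Step 1: dissipation.* Put $q=k_p(\tilde p+\delta)$ and $w=q+k_ve$. By (6),

$$\dot q=k_p(e+\dot\delta),\qquad \dot e=-Sw,\qquad \dot w=\dot q-k_vSw.$$

For a constant $N>0$, define

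$$V=\|q\|^2+\|w\|^2+2k_p\,e^TS^{-1}e+N\|\delta\|^2. \tag{9}$$

This is a positive definite quadratic form in $\xi$. Since $q-w=-k_ve$,

$$
\begin{aligned}
\tfrac12\dot V&=k_p(q+w)^T(e+\dot\delta)-k_vw^TSw-2k_pw^Te+N\delta^T\dot\delta\\
&=-k_pk_v\|e\|^2-k_vw^TSw+k_p(2w-k_ve)^T\dot\delta+N\delta^T\dot\delta .
\end{aligned}
$$

By (3), $\delta^T\dot\delta\le-\|\dot\delta\|^2/(nk_\delta)$. With $\lambda=\lambda_{\min}(S)$, the inequality $2ab\le a^2+b^2$ gives

$$2k_p(2w-k_ve)^T\dot\delta\le k_v\lambda\|w\|^2+k_pk_v\|e\|^2+\kappa\|\dot\delta\|^2,\qquad \kappa=\frac{4k_p^2}{k_v\lambda}+k_pk_v.$$

Choosing $N=nk_\delta(1+\kappa)/2$, we obtain

$$\dot V\le-D,\qquad D:=k_pk_v\|e\|^2+k_v\lambda\|w\|^2+\|\dot\delta\|^2. \tag{10}$$

In particular, every solution is bounded, even without (7).

*Step 2: contraction.* Let $J=[t,t+T]$ with $t\ge0$. Condition (7) extends to $t=0$ by continuity. Apply Lemma 1 with $Q=L$ and $z=\delta$, noting that $\|L\delta\|=\|\dot\delta\|/k_\delta$. With $K=(nT+1/k_\delta)/\alpha$, the Cauchy–Schwarz inequality gives

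$$\|\delta(s)\|^2\le K^2\Big(\int_J\|\dot\delta\|\Big)^2\le K^2T\int_JD,\qquad s\in J. \tag{11}$$

Since $V$ is a quadratic form in $(\delta,e,w)$, there is a constant $c>0$ with $V\le c(\|\delta\|^2+D)$. Put $C=c(1+K^2T^2)$. By (10) and (11),

$$T\,V(t+T)\le\int_JV\le C\int_JD\le C\big(V(t)-V(t+T)\big). \tag{12}$$

Thus $V(t+T)\le\rho V(t)$, where $\rho=C/(C+T)<1$. As $V$ is nonincreasing, $V(t)\le\rho^{(t-t_0)/T-1}V(t_0)$ for $t\ge t_0$. Because $V$ is a fixed positive definite form, (8) follows with $\gamma=\ln(1/\rho)/(2T)$. All constants depend only on $n$, $S$, the gains, $T$ and $\alpha$. ∎

## Appendix B. The proof of Proposition 1

Step 1 of Appendix A does not use excitation. Hence $U=V+\|\delta\|^2$ and $E=D+2k_\delta\delta^TL\delta$ satisfy $\dot U\le-E$, and $\|\xi(t)\|$ is at most a fixed multiple of $R$.

Set $\tilde p_i=0$ for leaders, so that $p_{ij}-p_{ij}^*=\tilde p_j-\tilde p_i$ on every edge. Since $\|p_{ij}^*\|\ge\iota$, there is a constant $\sigma=\sigma(R)$ with $\|p_{ij}\|\le\sigma\|p_{ij}^*\|$ for all $t\ge0$.

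We compare actual and desired bearings as in Tang et al. (2020, Eq. (19)). If $\theta\in[0,\pi]$ is the angle between $p_{ij}$ and $p_{ij}^*$, then

$$\|\pi_{g_{ij}^*}(\tilde p_j-\tilde p_i)\|=\|p_{ij}\|\sin\theta\le\sigma\|p_{ij}^*\|\sin\theta=\sigma\|\pi_{g_{ij}}(\tilde p_j-\tilde p_i)\|.$$

Below, $c_1,c_2,c_3$ are constants that depend on the motion only through $R$. Square the last inequality and sum over the edges. Using (2), (3), $\tilde p=q/k_p-\delta$ and $q=w-k_ve$, we get

$$\|L^*\tilde p\|^2\le n\sigma^2\,\tilde p^TL\tilde p\le2n\sigma^2\Big(\frac n{k_p^2}\|q\|^2+\delta^TL\delta\Big)\le c_1E.$$

Also $\|\dot{\tilde p}\|^2=\|e\|^2\le E/(k_pk_v)$. Lemma 1 with $Q=L^*$ and $z=\tilde p$, followed by Cauchy–Schwarz, therefore gives $\|\tilde p(s)\|^2\le c_2\int_JE$ for $s\in J$.

Finally, $U$ is a positive definite quadratic form in $(\tilde p,e,w)$, so $U\le c_3(\|\tilde p\|^2+E)$. Thus (12) holds with $U$, $E$ and $c_3(1+c_2T)$ in place of $V$, $D$ and $C$, and (8) follows as before. ∎

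## References

Aeyels, D., Peuteman, J., 1998. A new asymptotic stability criterion for nonlinear time-variant differential equations. *IEEE Transactions on Automatic Control* 43, 968–971.

Albritton, D., Armstrong, S., Mourrat, J.-C., Novack, M., 2024. Variational methods for the kinetic Fokker–Planck equation. *Analysis & PDE* 17, 1953–2010.

Anderson, B.D.O., 1977. Exponential stability of linear equations arising in adaptive identification. *IEEE Transactions on Automatic Control* 22, 83–88.

Bouazza, T., Tang, Z., Berkane, S., Hamel, T., 2026. Leader-follower formation control with prescribed convergence rates under bearing persistence of excitation. arXiv:2609.19106.

Chitour, Y., Mason, P., Prandi, D., 2020. Worst exponential decay rate for degenerate gradient flows subject to persistent excitation. arXiv:2006.02935.

Jenkins, B.M., Annaswamy, A.M., Lavretsky, E., Gibson, T.E., 2015. Convergence properties of adaptive systems and the definition of exponential stability. arXiv:1511.03222.

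Li, H., Sun, Z., Chen, H., Wang, X., Shen, L., 2023. Bearing-based simultaneous localization and affine formation tracking for fixed-wing unmanned aerial vehicles. arXiv:2306.10749.

Loría, A., Panteley, E., 2002. Uniform exponential stability of linear time-varying systems: revisited. *Systems & Control Letters* 47, 13–24.

Maghenem, M., Loría, A., 2017. Strict Lyapunov functions for time-varying systems with persistency of excitation. *Automatica* 78, 274–279.

Narendra, K.S., Annaswamy, A.M., 1989. *Stable Adaptive Systems*. Prentice Hall.

Rueda-Escobedo, J.G., Moreno, J.A., 2021. Strong Lyapunov functions for two classical problems in adaptive control. *Automatica* 124, 109250.

Tang, Z., Cunha, R., Hamel, T., Silvestre, C., 2020. Bearing-only formation control under persistence of excitation. arXiv:2009.00209.

Tang, Z., Loría, A., 2023. Localization and tracking control of autonomous vehicles in time-varying bearing formation. *IEEE Control Systems Letters* 7, 1231–1236.

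Zhao, S., 2018. Affine formation maneuver control of multiagent systems. *IEEE Transactions on Automatic Control* 63, 4140–4155.

Zhao, S., Zelazo, D., 2016. Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions. *Automatica* 69, 334–341.
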